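\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Lossless Broadcasting to Many Receivers: Separation Can Have a Polynomial Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers $T$ receivers of a discrete memoryless broadcast channel, each of which must recover its own component of a discrete memoryless source without loss. We bound the factor by which source-channel separation reduces the rate, when a message may be addressed to every subset of the receivers.

Let $\rho$ be the ratio of the joint entropy to the smallest component entropy. Mendlovic and Feder showed that successive refinement loses at most $1+\ln\rho$. For general components and arbitrarily many receivers, we show that the worst-case loss is exactly $\rho$. For $T$ receivers we reduce their general bound $T$ to $2\sqrt{eT}$, and we construct sources for which every separation scheme loses $\Omega(T^{63/248})$. These two exponents do not match. The lower bound rises to $\Omega(\sqrt T)$ if the channel code is linear, or if the addressed subsets are nested or disjoint. We also give a Gaussian example with $M$ transmit antennas, $2^M$ receivers and squared error distortion, in which the loss at high SNR is $\Omega(M/\log^2M)$.
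\end{abstract}

\section{Introduction}

\subsection{Background}
Let $S=(S_1,\ldots,S_T)$ be a memoryless source over finite alphabets. For $B\subseteq[T]=\{1,\ldots,T\}$ write $f(B)=H(S_B)$, and assume that $h_t=H(S_t)>0$ for all $t$. The function $f$ is monotone and submodular. The \emph{span} of the source is
\[ \rho=\frac{f([T])}{\min_t h_t}. \]
An encoder maps $k$ source symbols into $n$ inputs of a discrete memoryless broadcast channel. Receiver $t$ must recover $S_t^k$, with an error probability that vanishes as $k\to\infty$. The supremum of the achievable rates $k/n$ is denoted $r_J$, and is assumed positive.

A separation scheme has a message $W_A$ for every nonempty $A\subseteq[T]$. We call $A$ the \emph{audience} of the message. The scheme consists of two codes that share a rate vector $(R_A)$.
\begin{itemize}
\item The source code produces $W_A$ at $R_A$ bits per source symbol. Receiver $t$ reconstructs its component from the messages whose audience contains $t$.
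\item The channel code carries independent uniform messages at $rR_A$ bits per channel use. Each message is decoded reliably by its whole audience.
\end{itemize}
Let $r_S$ be the supremum of the rates $r$ for which such a pair of codes exists. The \emph{loss} of separation is $L=r_J/r_S$. A shared uniform dither, which can afterwards be fixed, joins the two codes into one, so $L\ge1$.

For $T=2$ this is the Gray--Wyner system \cite{GW} followed by a broadcast code with a common message. Successive refinement is the case of nested audiences.

\subsection{Contribution}
Mendlovic and Feder \cite{MF} gave three kinds of bounds on the loss. Serving the receivers in turn gives $L\le T$ for arbitrarily correlated demands. For a successively refinable source, $L\le1+\ln(R_{\max}/R_{\min})$ for any number of receivers. In our setting this reads $L\le1+\ln\rho$ when each component is a function of the previous one. On the scalar AWGN channel, they bound the additive loss of a successively refinable source by $\log_2T$ bits.

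We ask how far these bounds can be improved or extended when the demands are not nested. The results are as follows.
\begin{enumerate}
\item Over all $T$, the worst-case loss at span $\rho$ is exactly $\rho$. In the worst case, no separation scheme improves on sending the entire source to everyone.
\item For lossless demands the bound $T$ improves to $2\sqrt{eT}$, whatever the entropies and the channel.
\item It cannot be improved below $T^{1/4}/4$, or asymptotically below order $T^{63/248}$. This holds for all codes, block lengths and audiences.
\item It cannot be improved below order $\sqrt T$ by linear channel codes. The same is true of arbitrary codes whose audiences are pairwise nested or disjoint.
\item On an AWGN channel with $M$ transmit antennas, whose $2^M$ receivers want different projections of a Gaussian vector, the loss at high SNR can be $\Omega(M/\log^2M)$.
\end{enumerate}
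In all our examples the receivers have equal rate requirements and equal capacities, and uncoded transmission is optimal. The loss therefore does not come from unequal receivers, as it does in \cite{MF}. It comes from correlation that independent messages cannot imitate.

\subsection*{Existing Work}
Han and Costa \cite{HC} studied this problem for two receivers; see also \cite{KN,MK}. Separation is known to be strictly suboptimal there \cite[Sec.~14.2]{EK}. Two-receiver converses for lossy broadcasting appear in \cite{KC}. Approximate optimality of separation is proved in \cite{ACT,TCDS} for networks with independent sources. For correlated lossless demands, we know of no earlier general bound sublinear in $T$, and of no earlier example whose loss is polynomial in $T$.

Our unrestricted lower bounds show that certain entropy functions are far from all coverage functions. For general monotone submodular functions, Devanur \textit{et al.} \cite{Dev} deduce a gap of $\Omega(T^{1/3}/\log^2T)$ from \cite{BH,Bad}. That argument uses matroids which are not known to be entropy functions, so it does not supply a source or a channel.

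Several of our tools are borrowed. Channel codes are extracted from a joint code in \cite{ACT,TCDS}. We do this with Marton's coding \cite{Marton}, in the binning form of \cite{YAG}, and then apply the greedy procedure for polymatroids \cite{Edmonds}. Sampling by random lines and by rank-one matrices is familiar from low-degree testing and from the short code \cite{short}. Counting the zeros of a determinant, as in Theorem~\ref{thm:tight}, is the method used for subspace designs in \cite{GK}.

\subsection*{Paper outline}
Section~\ref{sec:bounds} proves the bounds for unrestricted schemes. Section~\ref{sec:discussion} examines the tightness of the square-root bound. Section~\ref{sec:awgn} treats the AWGN channel, and Section~\ref{sec:future} states what remains open.

\section{Multiplicative Bounds on the Loss}
\label{sec:bounds}

\subsection{Channel Codes from a Joint Code}
Both of our upper bounds rest on the next lemma. We write $y(B)=\sum_{t\in B}y_t$.

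\begin{lemma}
\label{lem:codes}
Let $r<r_J$ and $0<\delta<1$.

(a) A single message can be sent to any audience $A$ at rate $(1-\delta)\,r\min_{t\in A}h_t$.

(b) Suppose that $y\ge0$ and $y(B)\le f(B)$ for all $B$. Then private messages can be sent simultaneously at rates $(1-\delta)\,ry_t$.
\end{lemma}

\begin{proof}
Take reliable joint codes with $k/n\ge r$.

(a) By Fano's inequality, $I(X^n;Y_t^n)\ge k(h_t-o(1))$ for every $t$, under one distribution of $X^n$. The capacity of a finite compound channel is the maximum over input distributions of the smallest mutual information \cite{BBT}. Apply this to blocks of $n$ channel uses.

(b) Map the values of $S_t^k$ into $J_t=\lfloor2^{k(1-\delta)y_t}\rfloor$ bins, using independent uniformly random functions. Put $J=\prod_tJ_t$ and $\epsilon=\frac\delta2\min_th_t$. Call a source sequence $s$ typical if
\[ \Pr\{S_B^k=s_B\}\le2^{-k(f(B)-\epsilon)}\quad\text{for all }B\ne\emptyset. \]
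The typical sequences have total probability $p_0\to1$. Let $Q(w)$ be the probability that the source is typical and its tuple of bins is $w$.

Two sequences that agree exactly in the components $B$ get the same tuple with probability $\prod_{t\notin B}J_t^{-1}$. Grouping the pairs by $B$,
\begin{align*}
J\,\E\sum_wQ(w)^2
&\le p_0^2+\sum_{B\ne\emptyset}2^{k(1-\delta)y(B)}\,2^{-k(f(B)-\epsilon)}\\
&\le p_0^2+2^{T-k\epsilon}.
\end{align*}
Fix bin functions that satisfy this bound. By Cauchy--Schwarz,
\[ \Big(\sum_w\big|Q(w)-\tfrac{p_0}J\big|\Big)^2\le J\sum_wQ(w)^2-p_0^2\to0. \]
The tuple of bins is thus uniform up to $o(1)$ in total variation.

Given uniform messages $w$, the transmitter draws a source sequence conditioned on having bins $w$, or an arbitrary one if that event has probability zero. It then runs the joint encoder. Receiver $t$ runs its joint decoder and outputs the bin of the result. The pair (messages, sequence) is within $o(1)$ in total variation of the pair (bins of $S^k$, $S^k$), so the error probability vanishes. The transmitter's randomness can finally be fixed.
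\end{proof}

\subsection{A Converse by Sampling}
A \emph{linear pair} is a source and a channel defined by the same linear maps $\ell_1,\ldots,\ell_T$ on a finite vector space. The source is $S_t=\ell_t(V)$ with $V$ uniform, and the channel is $Y_t=\ell_t(X)$. For such pairs we measure information in field symbols, so that $f(B)$ is the rank of $(\ell_t)_{t\in B}$.

Uncoded transmission has rate $1$, and receiver $t$ has capacity $h_t$. Hence $r_J=1$ and $L=1/r_S$. Given a separation scheme of rate $r$, define
\begin{equation}
\label{eq:g}
g(B)=\sum_{A:\,A\cap B\ne\emptyset}R_A.
\end{equation}
The messages counted here suffice to recover $S_B^k$. They can also be decoded from $Y_B^n$, whose entropy is at most $nf(B)$ under any input. Fano's inequality, applied to each of the two codes, gives
\begin{equation}
\label{eq:cut}
f(B)\le g(B)\le f(B)/r\qquad\text{for all }B.
\end{equation}

We will find random sets of small rank that meet every audience almost as often as random sets of full rank do. Such sets must decode more than their outputs can carry.

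\begin{lemma}
\label{lem:sample}
In a linear pair, let $B$ and $F$ be random sets of receivers with the following properties.

(i) Always $f(B)=f([T])$, and $\Pr\{t\in B\}\le b/T$ for all $t$.

(ii) Always $f(F)\le\phi$.

(iii) For every audience $A$, of density $\beta=|A|/T$, the fraction $\zeta=|A\cap F|/|F|$ satisfies $\E\zeta=\beta$ and $\E\zeta^2\le\beta^2+\beta/\sigma$.

Then
\[ L\ge\frac{f([T])}{\phi\,(1+b/\sigma)}. \]
\end{lemma}

\begin{proof}
The union bound and Cauchy--Schwarz give
\begin{align*}
\Pr\{A\cap B\ne\emptyset\}&\le\min(1,b\beta),\\
\Pr\{A\cap F\ne\emptyset\}&\ge\frac{(\E\zeta)^2}{\E\zeta^2}\ge\frac{\beta\sigma}{1+\beta\sigma}.
\end{align*}
Since $\min(1,b\beta)(1+\beta\sigma)\le b\beta+\beta\sigma$, the first probability is at most $1+b/\sigma$ times the second. Multiply by $R_A$, sum over $A$ and use (\ref{eq:cut}):
\[ f([T])\le\E g(B)\le\Big(1+\frac b\sigma\Big)\E g(F)\le\Big(1+\frac b\sigma\Big)\frac\phi r.\qedhere \]
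\end{proof}

\subsection{The Exact Bound for a Given Span}

\begin{theorem}
\label{thm:span}
Every source and channel satisfy $L\le\rho$. Conversely, for every $\rho_0>1$ and $\epsilon>0$ there is a linear pair with equal $h_t$, span at most $\rho_0$, and $L\ge\rho_0-\epsilon$. Its number of receivers depends on $\rho_0$ and $\epsilon$.
\end{theorem}

\begin{proof}
For the upper bound, compress the entire source and send it to the audience $[T]$ by Lemma~\ref{lem:codes}(a).

For the lower bound, let $q$ be prime and let the input be $(x',x'')\in\F_q^N\times\F_q^K$. There is one receiver for every matrix $G\in\F_q^{N\times K}$, with
\[ \ell_G(x',x'')=x'+Gx''. \]
Each receiver has rank $N$. Let $G_0$ be a uniform matrix, and let $E_j$ have a single nonzero entry, a $1$ in position $(1,j)$. Take
\[ B=\{G_0,\,G_0+E_1,\ldots,G_0+E_K\}. \]
The differences of these outputs reveal $x''$, and then $x'$ follows. So $f([T])=N+K$, and (i) holds with $b=K+1$.

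Let $v$ be a uniform nonzero vector of $\F_q^K$, independent of $G_0$, and take
\[ F=\{G_0+uv^{\mathsf T}:u\in\F_q^N\}. \]
These outputs are determined by $x'+G_0x''$ and $v^{\mathsf T}x''$. So (ii) holds with $\phi=N+1$.

For (iii), expand $1_A$ in the characters $\chi_\Xi(G)=\exp(2\pi i\operatorname{tr}(\Xi^{\mathsf T}G)/q)$. The average of $\chi_\Xi$ over $F$ is $\chi_\Xi(G_0)$ if $\Xi v=0$, and is zero otherwise. For $\Xi\ne0$ we have $\Pr\{\Xi v=0\}\le1/q$. Hence $\E\zeta=\beta$, and by Parseval's identity
\[ \E\zeta^2=\sum_\Xi|\widehat{1_A}(\Xi)|^2\Pr\{\Xi v=0\}\le\beta^2+\beta/q. \]
Lemma~\ref{lem:sample} now yields
\[ L\ge\frac{N+K}{(N+1)\big(1+(K+1)/q\big)}. \]
Choose $K=\lfloor(\rho_0-1)N\rfloor$, so that the span $(N+K)/N$ is at most $\rho_0$. Take $N$ large and then $q$ large.
\end{proof}

\subsection{A Square-Root Upper Bound}
Private messages are efficient unless some set of receivers has a joint entropy far below the sum of its individual entropies. Such a set is cheap to serve by a common message. The next proof balances the two methods, at no extra cost for unequal entropies.

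\begin{theorem}
\label{thm:upper}
Every source and channel with $T$ lossless receivers satisfy
\[ L\le2\sqrt{eT}. \]
Schemes with pairwise disjoint audiences suffice for this bound.
\end{theorem}

\begin{proof}
Order the receivers so that $h_1\le\cdots\le h_T$, and fix $\lambda>0$. For $t=1,\ldots,T$ in turn, let $y_t$ be the largest number not exceeding $h_t$ such that
\begin{equation}
\label{eq:greedy}
y(B)\le\lambda f(B)
\end{equation}
for all $B\subseteq\{1,\ldots,t\}$. The value $0$ is allowed because $f$ is monotone, so $y_t\ge0$. At the end (\ref{eq:greedy}) holds for all $B$.

Call $B$ \emph{tight} if (\ref{eq:greedy}) holds with equality. A union of tight sets $B,B'$ is tight, since
\begin{align*}
y(B\cup B')&=y(B)+y(B')-y(B\cap B')\\
&\ge\lambda\big(f(B)+f(B')-f(B\cap B')\big)\\
&\ge\lambda f(B\cup B').
\end{align*}
Call $t$ \emph{short} if $y_t<h_t$. A short receiver $t$ lies in a tight subset of $\{1,\ldots,t\}$.

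Fix $u\in[0,1)$ and put $\theta_j=e^{j+u}$ for $j\in\mathbb Z$. Let $A_j$ be the set of short receivers with $\theta_{j-1}<h_t\le\theta_j$. It is contained in a tight set whose members all have entropy at most $\theta_j$. Therefore
\begin{equation}
\label{eq:group}
f(A_j)\le\frac1\lambda\sum_{t:\,h_t\le\theta_j}h_t.
\end{equation}

We time-share the following phases. Their lengths are measured in units of $1/r_J$ channel uses per source symbol, and we omit the arbitrarily small slack of Lemma~\ref{lem:codes}.

In the first phase, every receiver that is not short gets its compressed component as a private message of rate $h_t=y_t$. By Lemma~\ref{lem:codes}(b), applied to $y/\lambda$, length $\lambda$ suffices.

Next, each nonempty $A_j$ gets the compressed tuple $S_{A_j}$ as a common message. By Lemma~\ref{lem:codes}(a), length $f(A_j)/\theta_{j-1}$ suffices. By (\ref{eq:group}), the total length of these phases is at most
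\[ \frac e\lambda\sum_th_t\sum_{j:\,\theta_j\ge h_t}\frac1{\theta_j}. \]
The average of the inner sum over $u\in[0,1)$ is $\int_{\ln h_t}^\infty e^{-x}dx=1/h_t$. For some $u$, then, all the phases together have length at most $\lambda+eT/\lambda$. Take $\lambda=\sqrt{eT}$.
\end{proof}

\subsection{A Polynomial Lower Bound}
The construction of Theorem~\ref{thm:span} has exponentially many receivers. Evaluating low-degree polynomials needs far fewer.

\begin{theorem}
\label{thm:lower}
For every $T$ there are linear pairs with $T$ receivers and equal $h_t$ such that

(a) $L\ge T^{1/4}/4$;

(b) $L\ge c\,T^{63/248}$, where $c>0$ is an absolute constant.
\end{theorem}

Since $63/248>1/4$, part (b) shows that the exponent of the simpler construction (a) is not the true one.

\begin{proof}
Duplicating a receiver cannot reduce the loss, because a scheme for the larger system also serves the smaller one. We may therefore use fewer than $T$ receivers. Small values of $T$ are covered by $L\ge1$.

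(a) For $T\ge4$, let $q$ be the largest power of $2$ with $q^2\le T$. The receivers are the points of $\F_q^2$. The input is a bivariate polynomial of total degree at most $d<q$, and each receiver evaluates it at its own point. Evaluation is injective, so
\[ f([T])=m=\binom{d+2}2. \]
Let $B$ be a uniform translate of a fixed set of $m$ points that determine the polynomial. Then (i) holds with $b=m$.

Let $F$ be a uniform affine line. A polynomial restricted to it has $d+1$ coefficients, so (ii) holds with $\phi=d+1$. A point lies on $F$ with probability $1/q$, and two distinct points do so with probability $1/(q(q+1))$. Hence $\E|A\cap F|=q\beta$ and $\E|A\cap F|^2\le q\beta+q^2\beta^2$, which is (iii) with $\sigma=q$.

Choose $d+2=\lceil\sqrt{2q}\rceil$. Lemma~\ref{lem:sample} and $q>\sqrt T/2$ give
\[ L\ge\frac q{2q/(d+2)+d+1}\ge\sqrt{\frac q8}\ge\frac{T^{1/4}}4. \]

(b) Let $q$ be a power of $2$, and equip $\F_{q^2}^{17}$ with the Hermitian form $\sum_ix_iy_i^q$. The receivers are the isotropic projective points, each with a fixed representative. Join two distinct receivers when they are orthogonal. We use the following standard facts about this polar space \cite[Ch.~2]{BvM}.
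\begin{itemize}
\item A maximal totally isotropic subspace has dimension $8$, and so contains $p=(q^{16}-1)/(q^2-1)$ points.
\item The graph has $T=p(q^{17}+1)$ vertices. It is regular of degree $\Delta=(p-1)(q^{15}+1)$, and its second largest eigenvalue is $q^{14}-1$.
\item The unitary group is transitive on the vertices and on the edges.
\item A nondegenerate two-dimensional subspace contains $q+1$ isotropic points.
\end{itemize}

The input is a homogeneous polynomial over $\F_{q^2}$ of degree $d=\lfloor q^{7/8}\rfloor$ in $17$ variables. Each receiver evaluates it at its representative.

We first check that evaluation is injective. Suppose that a polynomial vanishes at all receivers. A non-isotropic vector $x$, together with a non-isotropic vector of $x^\perp$, spans a nondegenerate two-dimensional subspace. There the polynomial has $q+1>d$ projective zeros, so it vanishes at $x$ too. It thus vanishes on all of $\F_{q^2}^{17}$, and it is zero because $d<q^2$. Hence
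\[ f([T])=m=\binom{d+16}{16}=\Theta(q^{14}). \]
Let $B$ be the image of a fixed determining set of $m$ receivers under a uniform unitary map. Then (i) holds with $b=m$.

Let $F$ be the set of points of a uniform maximal totally isotropic subspace. Then (ii) holds with $\phi=\binom{d+7}7=\Theta(q^{49/8})$.

Let $e(A)$ count the ordered adjacent pairs in $A$. Splitting $1_A$ into a constant and a vector orthogonal to the constants gives
\[ e(A)\le\Delta\beta^2T+(q^{14}-1)\beta T. \]
Any two points of $F$ are adjacent. By transitivity, $\E|A\cap F|=p\beta$ and
\[ \E|A\cap F|^2=p\beta+\frac{p(p-1)}{T\Delta}\,e(A)\le p^2\beta^2+2p\beta. \]
This is (iii) with $\sigma=p/2=\Theta(q^{14})$.

Lemma~\ref{lem:sample} gives $L=\Omega(q^{63/8})$, while $T=\Theta(q^{31})$. Doubling $q$ changes $T$ by a bounded factor, so the bound extends to all $T$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

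\subsection{Tightness}
The order $\sqrt T$ cannot be improved within two broad classes of schemes. A channel code is \emph{linear} if its messages are vectors over the channel's field and its encoder is linear over that field. A scheme has \emph{interval audiences} if, in some ordering of the receivers, every audience of positive rate is an interval. Any family of pairwise nested or disjoint audiences can be ordered in this way.

\begin{theorem}
\label{thm:tight}
Let $T=m^2$, let $q\ge T$ be prime, and let $\alpha_1,\ldots,\alpha_T\in\F_q$ be distinct. Consider the linear pair in which receiver $t$ evaluates a polynomial of degree less than $m$ at $\alpha_t$.

(a) Every separation scheme with a linear channel code loses at least $\sqrt T/2$, for any source code and any audiences.

(b) Every separation scheme with interval audiences loses at least $\sqrt T/3$, for any source and channel codes.
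\end{theorem}

\begin{proof}
Here $f(B)=\min(|B|,m)$.

(a) List the message symbols as $w=(w_1,\ldots,w_K)$, with audiences $A_1,\ldots,A_K$. A linear encoder of length $n$ is an $n\times K$ matrix $G(z)$ of polynomials of degree less than $m$. Receiver $t$ observes $G(\alpha_t)w$.

If column $i$ of $G(\alpha_t)$ is spanned by the other columns, then $w_i$ is uniform given this observation. In a code with error probability below $1/2$, column $i$ is therefore outside that span whenever $t\in A_i$.

Let $\nu\le n$ be the rank of $G(z)$ over $\F_q(z)$. Choose a nonsingular $\nu\times\nu$ submatrix $G'(z)$, with column set $I$. Let $d_t$ count the indices $i\notin I$ with $t\in A_i$. The matrix $G(\alpha_t)$ has rank at most $\nu$, and deleting these $d_t$ columns lowers its rank by $d_t$. So the kernel of $G'(\alpha_t)$ has dimension at least $d_t$.

After a constant change of basis, $d_t$ columns of $G'(z)$ thus vanish at $\alpha_t$. It follows that $(z-\alpha_t)^{d_t}$ divides the nonzero polynomial $\det G'(z)$. Comparing degrees,
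\[ \sum_{i\notin I}|A_i|=\sum_td_t\le n(m-1). \]
Since $|I|\le n$, we get $\sum_i\min(|A_i|,m)\le n(2m-1)$. In terms of rates,
\begin{equation}
\label{eq:linear}
r\sum_AR_A\min(|A|,m)\le2m-1.
\end{equation}

Now let $B$ be a uniform set of $m$ receivers. It meets $A$ with probability at most $\min(|A|,m)/m$. By (\ref{eq:cut}),
\[ m\le\E g(B)\le\frac1m\sum_AR_A\min(|A|,m). \]
Together with (\ref{eq:linear}), this gives $1/r\ge m^2/(2m-1)>m/2$.

(b) Cut the ordering into $m$ consecutive blocks of $m$ receivers. An interval that meets a block $B$ either lies inside it or contains one of its two end receivers. Each receiver has $g(\{t\})\le1/r$, so
\[ m\le g(B)\le\frac2r+\sum_{A\subseteq B}R_A. \]
Sum over the blocks and use $g([T])\le m/r$. The result is $m^2\le3m/r$.
\end{proof}

For this pair, broadcasting the $m$ coefficients one at a time is linear, has a single audience, and loses $\sqrt T$. Both bounds thus have the right order. The scheme of Theorem~\ref{thm:upper} has disjoint audiences, and duplicating receivers handles nonsquare $T$. We obtain the following.

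\begin{cor}
For separation schemes whose audiences are pairwise nested or disjoint, the worst-case loss with $T$ lossless receivers is $\Theta(\sqrt T)$.
\end{cor}

\subsection{Nonlinear Channel Codes}
Linearity enters Theorem~\ref{thm:tight}(a) only through (\ref{eq:linear}). We have not proved that inequality for nonlinear codes, and it should not be presumed. On finite-state compound Gaussian broadcast channels, interference alignment serves several audiences at once at rates that had been conjectured impossible \cite{GJW,MA}. Theorems~\ref{thm:span} and~\ref{thm:lower} rely only on (\ref{eq:cut}), so they apply to codes that use alignment as well.

\section{A Multiplicative Loss for the Multi-Antenna AWGN Broadcast Channel}
\label{sec:awgn}
The sampling converse needs neither finite fields nor lossless demands. Let $M\ge2$ be a power of $2$. There is one receiver for each $a\in\{\pm1\}^M$, with output
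\[ Y_a=\langle a,X\rangle/\sqrt M+Z_a. \]
The noises are independent standard Gaussians, and $X\in\mathbb R^M$ has average total power at most $MP$. The source is an i.i.d. sequence of standard Gaussian vectors $V\in\mathbb R^M$. Receiver $a$ must reproduce $S_a=\langle a,V\rangle/\sqrt M$ with asymptotic mean squared error at most $D=1/(1+P)$. The quantities $r_J$, $r_S$ and $L$ are defined as before, with this requirement in place of lossless recovery.

\begin{theorem}
\label{thm:awgn}
Let $\kappa=\lceil2\ln^2M\rceil$. For this source and channel,
\[ \frac M{2e\kappa}\cdot\frac{\log(1+P)}{\log(1+2^\kappa MP)}\le L\le M. \]
In particular, $\liminf_{P\to\infty}L\ge M/(2e\kappa)$.
\end{theorem}

\begin{proof}
Put $C=\frac12\log(1+P)=R(D)$. Sending $X=\sqrt P\,V$ meets all the demands at rate $1$. In any code the received signal power, averaged over $a$, is at most $P$. Some receiver therefore gets at most $C$ bits per channel use, and $r_J=1$.

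For the upper bound, quantize the $M$ coordinates of $V$ separately, each at rate $C$, with conditional-mean reconstruction. The errors are independent and have zero mean, so every $S_a$ is recovered with distortion $D$. An isotropic Gaussian input delivers a common message at rate $C$. Hence $r_S\ge1/M$.

For the lower bound, take a scheme of rate $r$ and define $g$ by (\ref{eq:g}). Let $a$ be uniform in $\{\pm1\}^M$. Let $B$ consist of the rows of a Hadamard matrix, each multiplied coordinatewise by $a$. These $M$ receivers want independent standard Gaussians, so
\begin{equation}
\label{eq:gB}
g(B)\ge MC.
\end{equation}
An audience $A$ of density $\beta$ meets $B$ with probability at most $\min(1,M\beta)$.

Let $\tau:[M]\to[\kappa]$ be a uniform random function, independent of $a$. For $u\in\{\pm1\}^\kappa$ define $a^u$ by $a^u_j=a_ju_{\tau(j)}$, and let $F$ be the set of all the $a^u$. Its members span at most $\kappa$ dimensions, and their total received signal power is at most $2^\kappa MP$. Letting them decode jointly,
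\begin{equation}
\label{eq:gF}
r\,g(F)\le\frac\kappa2\log(1+2^\kappa MP).
\end{equation}

It remains to bound the probability that $F$ meets $A$. Put $\zeta=2^{-\kappa}\sum_u1_A(a^u)$, so that $\E\zeta=\beta$. For fixed $u,u'$, the pairs $(a^u_j,a^{u'}_j)$ are i.i.d. pairs of uniform signs with correlation $\gamma=\langle u,u'\rangle/\kappa$. For $\gamma\ge0$, the small-set expansion theorem \cite[Sec.~9.5]{OD} states that
\[ \Pr\{a^u\in A,\ a^{u'}\in A\}\le\beta^{2/(1+|\gamma|)}. \]
This also holds for $\gamma<0$. Indeed, the left side equals $\sum_{I\subseteq[M]}\gamma^{|I|}\,\widehat{1_A}(I)^2$, which can only grow when $\gamma$ is replaced by $|\gamma|$.

Write $\eta=2|\gamma|/(1+|\gamma|)$, and note that $\eta\le\min(1,2|\gamma|)$. Then
\[ \beta^{2/(1+|\gamma|)}=\beta^2M^\eta(M\beta)^{-\eta}\le\frac{\beta^2M^{2|\gamma|}}{\min(1,M\beta)}. \]
For independent uniform $u,u'$, the correlation $\gamma$ is an average of $\kappa$ independent signs. Hence
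\[ \E M^{2|\gamma|}\le2\exp\big(2\ln^2M/\kappa\big)\le2e. \]
Consequently
\[ \Pr\{A\cap F\ne\emptyset\}\ge\frac{\beta^2}{\E\zeta^2}\ge\frac{\min(1,M\beta)}{2e}. \]
Summing over the audiences gives $\E g(B)\le2e\,\E g(F)$. Combine this with (\ref{eq:gB}) and (\ref{eq:gF}).
\end{proof}

Once $M>2e\kappa$, the rate deficit $(1-r_S)C$ grows in proportion to $\log P$ while $T$ stays fixed. The additive bound of \cite{MF}, proved for one antenna and a successively refinable source, therefore has no counterpart in this setting.

\section{Conclusions and Future Work}
\label{sec:future}
The logarithmic loss found in \cite{MF} depends on the demands being nested. For general lossless demands the worst-case loss equals the span itself. It also grows polynomially with the number of receivers, even when they all have the same entropy and capacity. Still, it never exceeds $2\sqrt{eT}$, and one message per receiver suffices for that guarantee.

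We have not determined the exponent for unrestricted schemes, which our bounds place between $63/248$ and $1/2$. Theorem~\ref{thm:tight} suggests the upper end.

\begin{conjecture}
With arbitrary codes and audiences, the worst-case loss for $T$ lossless receivers is $\Theta(\sqrt T)$.
\end{conjecture}

It would suffice to prove (\ref{eq:linear}) for all channel codes, up to a constant factor, on some family of linear pairs with $T=m^2$ and $f(B)=\min(|B|,m)$. For the AWGN example, it remains to decide whether the loss is in fact linear in $M$, and how few receivers can produce a loss of this size.

\end{document}
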